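# Counting subgraphs in a single pass with degree and edge-triangle oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jowhari and Rahmati gave two-pass algorithms for counting triangles that consult a degree oracle, alone or together with an edge-triangle oracle. We ask what these oracles, assumed exact, can achieve in one pass over an arbitrary-order stream of $m$ edges.

Let $H$ be a fixed connected pattern with fractional edge cover number $\rho$ and $T$ occurrences, and put $R=m^\rho/T$. For small constant error, we show that with a degree oracle the patterns fall into three classes, determined by their critical independent sets. In the first class, which contains all cliques and cycles, $\tilde O(R)$ space suffices. In the second, $\tilde O(R^{4/3})$ space suffices, and the exponent $4/3$ is optimal when the input vertices are typed by the vertices of $H$. In the third, $\Omega(m^{1/4})$ bits are necessary even when $R=O(1)$.

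We also show that with both oracles, the worst-case one-pass space for counting triangles to relative error $\epsilon\le 1/100$ is $\tilde\Theta(\min\{m,(m/\epsilon^2)^{2/3}\})$.

## 1. Introduction

Counts of small subgraphs describe the local structure of a network, and in a database they are the sizes of joins. When the graph arrives as a stream of edges, these counts must be estimated from a small summary. For a general pattern $H$, the benchmark is space $\tilde O(m^{\rho}/T)$, which can be reached with three passes [9].

An extra pass is often unavailable, but side information about the graph may be. Jowhari and Rahmati [13] studied two kinds: the degree of a vertex, and whether an edge lies in a triangle. Their algorithms that use degrees make two passes. The first picks an edge, and the second explores its neighborhood. This raises two questions.

1. For which patterns does a degree oracle bring the benchmark within reach of a single pass?
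2. With both oracles, two passes count triangles in $\tilde O(\sqrt m)$ space, whatever $T$ is. What does one pass cost?

We answer the first question completely for typed counting. For untyped counting we answer it for all patterns outside one explicit class, and in particular for all triangle-free patterns. The answer to the second question is $m^{2/3}$, up to logarithmic factors.

### 1.1. Preliminaries

The input is a simple graph $G$ with $n$ vertices and $m$ edges, given as an insertion-only stream in arbitrary order. The pattern $H=(V,E)$ is connected and has $k\ge2$ vertices. Hidden constants may depend on $H$, and $\tilde O$ hides powers of $\log n$.

In *untyped* counting, $T$ is the number of subgraphs of $G$ isomorphic to $H$. In *typed* counting, every vertex of $G$ has a type in $V$ that can be read from its name, and $T$ counts the embeddings that send each $v\in V$ to a vertex of type $v$.

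An $\epsilon$-estimate is within $\epsilon T$ of $T$ with probability at least $2/3$. Taking medians reduces the failure probability. As usual, the algorithm is given $m$ and a lower bound on $T$, and space bounds are in terms of that lower bound.

**Definition 1.1 (Degree Oracle).** On a vertex $x$, the oracle returns its degree $\deg(x)$ in $G$.

**Definition 1.2 (Edge-Triangle Oracle).** On an edge $e$ that has appeared in the stream, the oracle says whether $t_e>0$, where $t_e$ is the number of triangles of $G$ containing $e$.

Let $\rho$ be the fractional edge cover number of $H$. Every graph with $m$ edges has $O(m^\rho)$ copies of $H$ [1]. We write $R=m^\rho/T$.

**Definition 1.3 (Critical Set [21]).** Let $\gamma$ be the maximum of $|U|-|N(U)|$ over all independent sets $U\subseteq V$, including the empty set. An independent set attaining $\gamma$ is *critical*. We write $H_U$ for $H$ with $U\cup N(U)$ deleted.

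By duality, $\rho$ is the largest weight of a fractional independent set. Some optimal solution equals $1$ on an independent set $U$, $0$ on $N(U)$, and $1/2$ elsewhere [17]. Hence
$$2\rho=k+\gamma .$$

**Definition 1.4 (Obstructions).** An *edge obstruction* consists of a critical set $U$ and a vertex $c$ of $H_U$ with exactly one neighbor $d$ in $H_U$, where neither $c$ nor $d$ is a leaf of $H$. A *triangle obstruction* consists of a critical set $U$ and a component of $H_U$ that is a triangle, each of whose vertices has a neighbor in $N(U)$.

Our lower bounds for general patterns use Boolean Hidden Hypermatching.

**Lemma 1.5 ([10, 20]).** *Fix $r\in\{2,3\}$ and let $\ell$ be a multiple of $2r$. Alice holds $x\in\{0,1\}^\ell$. Bob holds a partition of $[\ell]$ into $r$-sets $e$, with a bit $y_e$ for each. It is promised that $\bigoplus_{i\in e}x_i=y_e$ holds for all $e$ (YES) or for no $e$ (NO). A bounded-error randomized one-way protocol that decides which case holds needs $\Omega(\ell^{1-1/r})$ bits.*

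### 1.2. Previous Work

Table 1 lists the closest upper bounds. There $\Delta$ is the maximum degree, $\Delta_E$ and $\Delta_V$ are the largest numbers of triangles on an edge and on a vertex, and $\beta(H)\ge\rho$ is the integral edge cover number.

**Table 1.** Earlier algorithms for arbitrary-order streams.

| Ref. | Pattern | Space | Pass | Oracle |
|---|---|---|---|---|
| [16] | triangle | $\tilde O(\epsilon^{-2}m^{3/2}/T)$ | 3 | degree |
| [13] | triangle | $\tilde O(\epsilon^{-2}m^{3/2}/T)$ | 2 | degree |
| [13] | triangle | $\tilde O(\epsilon^{-2}\sqrt m)$ | 2 | both |
| [13] | triangle | $\tilde O(\epsilon^{-2}\Delta)$ | 1 | edge-triangle |
| [11] | triangle | $\tilde O(\epsilon^{-2}(m/T)(\Delta_E+\sqrt{\Delta_V}))$ | 1 | none |
| [6] | triangle | $\tilde O(\epsilon^{-1}(m/\sqrt T+\sqrt m))$ | 1 | heavy-edge |
| [3] | any | $\tilde O(\epsilon^{-2}m^{\beta(H)}/T)$ | 2 | none |
| [2, 9] | any | $\tilde O(\epsilon^{-2}R)$ | 3 (in [9]) | none |

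Kallaugher, Kapralov and Price [14] count general patterns in one pass by sampling vertices at rates given by a fractional vertex cover. Their analysis needs a bound on the maximum degree. We combine their vertex sampling with a partition by degree, as used for joins by Joglekar and Ré [12]. Our new ingredient is the choice of rates.

Without oracles, one-pass lower bounds for triangles come from a single heavy edge [5] and from Boolean Hidden Matching [15]. Sawettamalya and Yu [18] recently proved a lower bound with the factor $\epsilon^{-2}$. Our constructions start from those of [5, 15], and must also make the oracles' answers independent of the input. Shih et al. [19] give streaming dichotomies for a different problem, finding a subgraph without an oracle.

### 1.3. Our Results

Table 2 summarizes the results. Its first three rows cover every connected pattern. They apply to both typed and untyped counting, except where marked. Their lower bounds are for a sufficiently small constant $\epsilon$.

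**Table 2.** One-pass bounds in this work.

| Pattern | Oracle | Upper bound | Lower bound |
|---|---|---|---|
| no obstruction | degree | $\tilde O(\epsilon^{-2}R)$ | |
| only triangle obstructions | degree | $\tilde O(\epsilon^{-2}R^{4/3})$ | $\Omega(R^{4/3})$ for $R\le\sqrt m$ (typed) |
| an edge obstruction | degree | | $\Omega(m^{1/4})$, even for $R=O(1)$ |
| triangle, worst case over $T$ | both | $\tilde O(\min\{m,(m/\epsilon^2)^{2/3}\})$ | $\Omega(\min\{m,(m/\epsilon^2)^{2/3}\})$ for $\epsilon\le\frac1{100}$ |

The first class contains every connected regular graph. Counting edges shows that a critical set of such a graph either is empty or has $U\cup N(U)=V$, and neither choice gives an obstruction. In particular, the degree-oracle bound of [13] needs only one pass, and it extends to all cliques and cycles.

The second class contains $K_4$ with a pendant edge. For this pattern we prove the $R^{4/3}$ lower bound for untyped counting too.

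The third class contains the triangle with a pendant edge, and the paths with an even number $k\ge6$ of vertices. In each case, take $U$ to be a single leaf. These patterns have $\beta(H)=\rho$, so for $R=O(1)$ two passes without any oracle need only polylogarithmic space [3]. For them, knowing every degree does not replace a second pass.

## 2. Algorithms

### 2.1. An algorithm with a degree oracle

Let $L$ be the least positive integer with $M:=64^L\ge2m$. A *profile* is a vector $h\in\{-L,\dots,L\}^V$. Given $h$, the candidates for $v\in V$ are
$$A_v=\{x: 8^{L+h_v}\le\deg(x)<8^{L+h_v+1}\},\qquad\text{so that}\quad |A_v|\le 8^{L-h_v}.$$
In typed counting, we also require the members of $A_v$ to have type $v$. Membership in $A_v$ takes one oracle call.

Let $T_h$ be the number of embeddings $\varphi$ with $\varphi(v)\in A_v$ for all $v$. Every embedding has exactly one profile, and there are $(2L+1)^k=\tilde O(1)$ profiles. We estimate $\sum_hT_h$. In untyped counting we then divide by $|\mathrm{Aut}(H)|$.

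**Algorithm 1.** One pass, with a memory parameter $s$ that is a power of two.

*Before the pass, for each profile $h$:*

1. Take $z$ and $\sigma$ from Lemma 2.3. Put $p_v=8^{-L-z_v}$ and $q=s/8^\sigma$.
2. If $q\ge1$, start $q$ independent trials. Otherwise start one trial with probability $q$.
3. In each trial, give every $v\in V$ its own pairwise independent hash function, which *selects* each $x\in A_v$ for $v$ with probability $p_v$.

*During the pass:*

4. A trial stores the edge $xy$ if, for some adjacent $u,v\in V$, the vertex $x$ is selected for $u$ and $y$ is selected for $v$.

*After the pass:*

5. Each trial counts the embeddings $\varphi$ in which every $\varphi(v)$ is selected for $v$. Let $X$ be this count divided by $\prod_vp_v$.
6. Return the sum of $X/q$ over all trials of all profiles.

All edges of the embeddings in step 5 were stored, so the trial can compute $X$.

**Theorem 2.1.** *Suppose $H$ has no edge obstruction. With a degree oracle, one pass gives an $\epsilon$-estimate of the typed or untyped count in $\tilde O(\epsilon^{-2}R^{4/3})$ space. If $H$ also has no triangle obstruction, $\tilde O(\epsilon^{-2}R)$ space suffices.*

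The variance depends on how many embeddings agree on a given set $S\subseteq V$. We bound this number using a forest.

Fix a profile. Order $V$ by increasing $h_v$, breaking ties arbitrarily, and let $f(v)$ be the earliest neighbor of $v$. Order the edges by their later endpoint, and then by their earlier endpoint. The first edge at $v$ is then $vf(v)$.

For $S\subseteq V$, scan the edges in this order. Accept an edge unless it closes a cycle or joins two trees that both contain a vertex of $S$. Call the resulting forest $F_S$. It has the following property.

> **(F)** If $Y\subseteq V\setminus S$, the first edge leaving $Y$ belongs to $F_S$. In particular, $vf(v)\in F_S$ for every $v\notin S$.

Indeed, when that edge is scanned, its endpoint in $Y$ lies in a tree contained in $Y$, so the edge is accepted.

We write $g(A)$ for the sum of a function $g$ over a set $A$. Define
$$\omega(uv)=\max\{0,-h_u-h_v\},\qquad \Phi(S)=z(S)-h(V\setminus S)-\omega(F_S).$$
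The memory of a trial is controlled by the condition
$$z_u+z_v+\sigma\ \ge\ \min\{0,-h_u-h_v\}\qquad\text{for all }uv\in E.\tag{1}$$

**Lemma 2.2.** *Suppose $|z_v|\le L$ for all $v$ and (1) holds. A trial stores at most $|E|\,8^\sigma$ edges in expectation, and $\mathbb E[X]=T_h$. Moreover,*
$$\mathbb E[X^2]\le16^k\,T_h\max_{S\subseteq V}8^{kL+\Phi(S)},\qquad T_h\le 8^k\,8^{kL+\Phi(\emptyset)}.$$

*Proof.* For $uv\in E$, the number of adjacent pairs in $A_u\times A_v$ is at most
$$\min\{M,|A_u||A_v|\}\le8^{2L+\min\{0,-h_u-h_v\}}.$$
Multiplying by $p_up_v$ and using (1) gives the memory bound. Each embedding is counted with probability $\prod_v p_v$, so $\mathbb E[X]=T_h$.

Fix the images of the vertices in $S$, and delete from $F_S$ the edges with $\omega=0$. Root each remaining tree at its vertex of $S$ if it has one, and arbitrarily otherwise. A root $v\notin S$ has at most $8^{L-h_v}$ possible images. Once its parent $u$ has been placed, a non-root $v$ has at most
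$$8^{L+h_u+1}=8\cdot8^{L-h_v-\omega(uv)}$$
possible images. So the number of embeddings with the given images on $S$ is at most
$$8^k\,8^{(k-|S|)L-h(V\setminus S)-\omega(F_S)}.$$
Taking $S=\emptyset$ gives the bound on $T_h$.

An ordered pair of embeddings that agree exactly on $S$ contributes $\prod_{v\in S}p_v^{-1}=8^{|S|L+z(S)}$ to $\mathbb E[X^2]$. Summing over the first embedding, the $2^k$ sets $S$, and the second embedding gives the claim. ∎

The next lemma is the core of the argument. It splits a profile into $L$ levels, each with only three kinds of vertices, and chooses the rates one level at a time. The levels can be added up because the same forest $F_S$ works for all of them.

**Lemma 2.3.** *Suppose $H$ has no edge obstruction. For every profile there are multiples of $1/3$, namely $z_v\in[-L,L]$ for $v\in V$ and $\sigma\ge0$, that satisfy (1), and an integer $b\ge0$, such that*
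$$\Phi(S)+\sigma\le\gamma L+b/3\quad\text{for all }S\subseteq V,\qquad \Phi(\emptyset)\le\gamma L-b.$$
*If $H$ has no triangle obstruction, then $b=0$.*

*Proof.* For $j=1,\dots,L$, let $h^j_v$ be the sign of $h_v$ if $|h_v|\ge j$, and $0$ otherwise. Then $h=\sum_jh^j$. The map $h_v\mapsto h_v^j$ is odd and nondecreasing, so $h^j_u+h^j_v$ is either zero or has the sign of $h_u+h_v$. Consequently both $\omega$ and the right side of (1) are the sums of their versions for $h^1,\dots,h^L$.

Keep the order and the forests $F_S$ of the original profile. It suffices to find, for each level $j$, values $z^j_v\in\{-1,-\frac13,0,1\}$ and $\sigma^j\in\{0,1,\frac43,2\}$ that satisfy (1) for $h^j$ and one of the following:

* **(A)** $\Phi^j(S)+\sigma^j\le\gamma$ for all $S$.
* **(B)** $H$ has a triangle obstruction, $\sigma^j=4/3$, and $\Phi^j(S)\le\gamma-1$ for all $S$.

Adding over the levels then proves the lemma, with $b$ the number of levels handled by (B). We fix a level and drop the superscript.

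*Setting up a level.* Call a vertex *high*, *middle* or *low* according as $h_v$ is $1$, $0$ or $-1$. Low vertices come first in the order, then middle ones, then high ones. Let $P$ be the set of high vertices, and let $I$ be the set of low vertices whose neighbors are all high. Then $I$ is independent and $N(I)\subseteq P$, so
$$|I|-|P|\le|I|-|N(I)|\le\gamma.\tag{2}$$

Put $W=V\setminus(I\cup P)$. A *cluster* is a component of the subgraph induced by the low vertices of $W$. A vertex is *marked* if it is a low vertex of $W$ with a high neighbor.

We always set $z=-1$ on $P$ and $z=1$ on $I$. We set $z=0$ on $W$ unless stated otherwise. With these default values, (1) holds with $\sigma=0$ on every edge except those from a marked vertex to $P$, which need $\sigma\ge1$. It follows that (1) still holds with $\sigma=1$ if we set $z_d=-1$ at a single unmarked vertex $d\in W$.

The weight $\omega$ is $2$ on low–low edges, $1$ on low–middle edges, and $0$ on all other edges. Let $e(K)$ be the number of edges of $F_S$ from a cluster $K$ to middle vertices.

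The low–low edges are scanned first. So $F_S$ has $|K\setminus S|$ edges inside $K$ if $K$ meets $S$, and $|K|-1$ edges otherwise. Each vertex of $P$ contributes $-1$ to $\Phi(S)$ and each vertex of $I$ contributes $1$, whether or not it lies in $S$. Therefore
$$\Phi(S)=|I|-|P|+\Psi(S),\qquad \Psi(S)=z(S\cap W)+\sum_K\operatorname{val}(K),$$
where
$$\operatorname{val}(K)=\begin{cases}-|K\setminus S|-e(K)&\text{if }K\cap S\ne\emptyset,\\ 2-|K|-e(K)&\text{if }K\cap S=\emptyset.\end{cases}$$

Every cluster has $\operatorname{val}(K)\le0$. This is immediate unless $K=\{c\}$ with $c\notin S$. In that case $f(c)$ is middle, because $c\notin I$, and (F) gives $e(K)\ge1$.

*Case 1: $|I|-|P|\le\gamma-1$.* Take $\sigma=1$. Then $\Psi\le0$, and (A) holds.

In the remaining cases, equality holds throughout (2). So $I$ is critical, $P=N(I)$, and $W$ is the vertex set of $H_I$. Condition (A) now reads $\Psi(S)\le-\sigma$.

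*Case 2: some low vertex $c$ has a middle neighbor $d\ne f(c)$.* Set $z_d=-1$ and $\sigma=1$. If $d\in S$, then $\Psi(S)\le-1$.

Suppose $d\notin S$. Let $c^*$ be the earliest neighbor of $d$ such that $c^*\in S$ or $f(c^*)\ne d$. Since $c$ qualifies, $c^*$ exists and is low. It lies in $W$ because it has a middle neighbor.

Let $Y$ consist of $d$ and its neighbors earlier than $c^*$. Then $Y$ avoids $S$. Every $x\in Y\setminus\{d\}$ has $f(x)=d$, so every edge at $x$ other than $xd$ has an endpoint later than $d$. Hence $c^*d$ is the first edge leaving $Y$, and $c^*d\in F_S$ by (F).

Let $K$ be the cluster of $c^*$. If $K$ meets $S$ or $|K|\ge2$, then $\operatorname{val}(K)\le-e(K)\le-1$. Otherwise $K=\{c^*\}$ with $c^*\notin S$, so $f(c^*)\neq d$. Then $F_S$ contains both $c^*d$ and $c^*f(c^*)$, and again $\operatorname{val}(K)\le-1$. Thus (A) holds.

From now on, assume Case 2 does not apply. Then a singleton cluster has exactly one neighbor in $W$. In a larger cluster, every vertex $c$ has $f(c)$ low, so the cluster has no middle neighbor and is a component of $H_I$.

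*Case 3: some cluster $K$ has at least three vertices.* There are three subcases.

* **$K$ has an unmarked vertex $d$.** Set $z_d=-1$ and $\sigma=1$. Either $d\in S$ or $\operatorname{val}(K)\le-1$, so (A) holds.
* **All of $K$ is marked and $|K|\ge4$.** Set $z=-1$ on $K$ and $\sigma=2$. Condition (1) holds because $z\ge-1$ everywhere. The quantity $z(S\cap K)+\operatorname{val}(K)$ equals $-|K|$ or $2-|K|$, so (A) holds.
* **All of $K$ is marked and $|K|=3$.** If $K$ were a path, one of its ends would give an edge obstruction. So $K$ is a triangle obstruction. Set $z=-1/3$ on $K$ and $\sigma=4/3$, which satisfies (1). If $K$ avoids $S$, then $\operatorname{val}(K)=-1$. Otherwise each vertex of $K$ contributes at most $-1/3$ to $z(S\cap K)+\operatorname{val}(K)$. So (B) holds.

*Case 4: every cluster has at most two vertices.* Each marked vertex $c$ then has exactly one neighbor $d$ in $W$, and $c$ is not a leaf of $H$. Since there is no edge obstruction, $d$ is a leaf of $H$. So $\{c,d\}$ is a component of $H_I$.

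For every such pair set $z_c=1$ and $z_d=-1$, and take $\sigma=0$. Every edge at $c$ now has $z$-sum zero, so (1) holds.

A pair contributes a positive amount to $z(S\cap W)$ only if $c\in S$ and $d\notin S$, and then it contributes $1$. In that case $cd\in F_S$ by (F), so the cluster of $c$ has value $-1$. Hence $\Psi(S)\le0$, and (A) holds. ∎

*Proof of Theorem 2.1.* Since $3z_v$ and $3\sigma$ are integers, the $p_v$ and $q$ are powers of two, and $p_v\le1$.

Each profile runs $q\le s$ trials in expectation. By Lemma 2.2 it stores $O(s)$ edges in expectation. Its contribution to the output has mean $T_h$ and variance at most $\mathbb E[X^2]/q$, whether or not $q\ge1$.

We have $8^{(k+\gamma)L}=M^\rho$. So Lemmas 2.2 and 2.3 give
$$\frac{\mathbb E[X^2]}q=O\!\left(\frac{M^\rho\,T_h\,8^{b/3}}{s}\right),\qquad T_h\,8^b=O(M^\rho).$$
If $H$ has no triangle obstruction, then $b=0$, and the total variance is $O(M^\rho T/s)$. In general,
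$$T_h8^{b/3}=T_h^{2/3}(T_h8^b)^{1/3}=O(T^{2/3}M^{\rho/3}),$$
so the total variance is $\tilde O(M^{4\rho/3}T^{2/3}/s)$.

Thus $s=\tilde O(\epsilon^{-2}R)$ in the first case, and $s=\tilde O(\epsilon^{-2}R^{4/3})$ in general, makes the variance at most $\epsilon^2T^2/4$. We abort if the memory exceeds twenty times our bound on its expectation. By the inequalities of Chebyshev and Markov, the failure probability is at most $1/4+1/20$. ∎

### 2.2. A combination of two oracles

We now count triangles. The algorithm below follows the heavy/light scheme of Chen et al. [6], with heaviness judged by the smaller endpoint degree, as proposed by Boldrin and Vandin [4]. The edge-triangle oracle lets us choose the sampling rate without knowing $T$.

**Algorithm 2.** One pass, with $s=(48m/\epsilon^2)^{2/3}$ and $\theta=m/\sqrt s$.

1. Set $X\leftarrow0$ and $i\leftarrow0$. Skip every edge that lies in no triangle. For every other edge $e$, perform steps 2 to 4.
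2. Increase $i$ by one. For each pair of stored edges $e',e''$ that forms a triangle with $e$, add $1/(p_{e'}p_{e''})$ to $X$.
3. If both ends of $e$ have degree above $\theta$, put $p_e=1$. Otherwise call $e$ *light* and put $p_e=\min\{1,s/i\}$.
4. Store $e$ and $p_e$ with probability $p_e$, independently of all other edges.
5. At the end of the stream, return $X$.

**Theorem 2.4.** *With both oracles, one pass gives an $\epsilon$-estimate of the number of triangles in $\tilde O(\min\{m,(m/\epsilon^2)^{2/3}\})$ space. No bound on $T$ is needed.*

*Proof.* Fewer than $2\sqrt s$ vertices have degree above $\theta$, and they span at most $2s$ edges. The expected number of stored light edges is at most $s(1+\ln m)$. The algorithm never stores more than $m$ edges.

Each triangle contributes $1$ to $X$ in expectation, so $\mathbb E[X]=T$.

Let $m'\le\min\{m,3T\}$ be the number of edges that lie in triangles. If $m'\le s$, the output is exact. Otherwise every $p_e$ is at least $p=s/m'$. The contributions of two distinct triangles are independent unless they share a light edge, and a light edge has $t_e\le\theta$. Therefore
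$$\operatorname{Var}[X]\le\frac T{p^2}+\sum_{e\text{ light}}\frac{t_e^2}{p}\le\frac{Tm'^2}{s^2}+\frac{3T\theta m'}s\le T^2\left(\frac{3m}{s^2}+\frac{9m}{s^{3/2}}\right)\le\frac{\epsilon^2T^2}4 .$$
We finish as in Theorem 2.1. ∎

## 3. Lower Bounds

In each reduction, Alice streams her edges and sends the memory contents to Bob, who streams the rest. The oracles' answers are the same for all inputs, so both players can simulate them.

### 3.1. Patterns with an obstruction

**Theorem 3.1.** *There is a constant $\epsilon=\epsilon(H)>0$ such that the following bounds hold for one-pass $\epsilon$-estimation with a degree oracle.*

1. *If $H$ has an edge obstruction, both typed and untyped counting need $\Omega(m^{1/4})$ bits on graphs with $T=\Theta(m^\rho)$.*
2. *If $H$ has a triangle obstruction and $1\le\nu\le\sqrt m$, typed counting needs $\Omega(\nu^{4/3})$ bits on graphs with $R=\Theta(\nu)$. If $H$ is $K_4$ with a pendant edge, the same holds for untyped counting.*

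*Proof.* Let $U$ be the critical set of the obstruction, and let $W=V(H_U)$. Note that $2|U|+|W|=k+\gamma=2\rho$. Let $C=\{v_1,\dots,v_r\}$ be the pair $(c,d)$ or the triangle, so $r$ is $2$ or $3$.

*Anchors.* For each $v_j$ we choose a neighbor $a_j\notin C$ that itself has a neighbor outside $C$. The anchors need not be distinct.

Any neighbor in $N(U)$ will do. Such a neighbor exists for $c$ and for each vertex of the triangle. If $d$ has none, then it has a neighbor $a\in W\setminus\{c\}$, and $a$ is not adjacent to $c$. If $d$ were the only neighbor of $a$ in $W$, the independent set $U\cup\{c,a\}$ would contradict the maximality of $\gamma$. So $a$ is an anchor for $d$.

*Vertices.* Let $B=\Theta(\sqrt m)$ be an integer. Each type in $U$ gets $B^2$ vertices, each type in $N(U)$ gets one, and each type in $W\setminus C$ gets $B$. Each anchor type also gets an equal number of *dummy* vertices.

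Type $v_j$ consists of groups $(i,\alpha)$, where $i\in[\ell]$ and $\alpha\in\{0,1\}^{r-1}$. Each such group has $g_j$ vertices. The parameters are:

* for an edge obstruction, $\ell=B$, $g_1=B$ and $g_2=1$;
* for a triangle obstruction, $\ell=\nu^2$ and $g_1=g_2=g_3=B/\nu$.

Changing $B$ and $\nu$ by constant factors, we may assume the needed divisibility.

*Edges.* Take an instance of Lemma 1.5. Alice joins each group $(i,\alpha)$ of type $v_j$ to all non-dummy vertices of type $a_j$ if $\alpha_1=x_i$, and to all dummies of that type otherwise.

Bob fixes an ordering of each of his sets $e$. For each cyclic rotation $(i_1,\dots,i_r)$ of this ordering, and each $\xi\in\{0,1\}^r$ of parity $y_e$, he forms the tuple of groups
$$\big(i_j,(\xi_j,\dots,\xi_{j+r-2})\big)\text{ of type }v_j,\qquad j=1,\dots,r,$$
with indices taken cyclically. He joins the groups of each tuple completely to one another. Any $r-1$ coordinates of $\xi$ take each value exactly once, so every group lies in exactly one tuple.

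Every edge of $H$ that is neither inside $C$ nor of the form $v_ja_j$ is represented by a complete bipartite graph between the non-dummy vertices of its two types. Call the resulting graph $G$.

For every vertex, the number of its neighbors of each type is independent of the players' inputs. In particular, each vertex of type $a_j$ is adjacent to exactly half of type $v_j$.

Bob's tuples have $\Theta(B^2)$ edges. Any other edge of $H$ either has an end in $N(U)$ or joins two types of size $O(B)$. Every type has size $O(B^2)$, so $G$ has $\Theta(B^2)$ edges.

*Typed counting.* A typed copy cannot use a dummy, since dummies are adjacent only to types in $C$. So it must use a tuple with $\xi_j=x_{i_j}$ for all $j$. There are no such tuples in the NO case, and there are $\ell$ in the YES case. The typed count is therefore $0$ or
$$\tau=\ell\,g_1\cdots g_r\,B^{2|U|+|W|-r}.$$
This equals $B^{2\rho}$ for an edge obstruction and $B^{2\rho}/\nu$ for a triangle obstruction.

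Add a disjoint fixed YES instance $G_0$. The count becomes $\tau$ or $2\tau$, and a $1/4$-estimate tells these apart. Lemma 1.5 gives $\Omega(\sqrt B)=\Omega(m^{1/4})$ bits for an edge obstruction and $\Omega(\nu^{4/3})$ bits for a triangle obstruction.

*Untyped counting.* We use the standard inclusion–exclusion argument (see, e.g., [8]). For $F\subseteq E$, let $G_F$ keep the edges of $G$ whose types form an edge of $F$. The degrees in $G_F$ are also independent of the inputs. Let $\#H$ denote the untyped count. Since $H$ is connected,
$$\sum_{F\subseteq E}(-1)^{|E\setminus F|}\,\#H(G_F\cup G_0)$$
is the number of copies of $H$ in $G$ that use an edge from each of the $|E|$ classes. On such a copy, the type map is an isomorphism onto $H$. So the sum equals the typed count of $G$.

Each count in the sum is at least $\tau$. For an edge obstruction, each is also $O(m^\rho)=O(\tau)$. With $\epsilon$ a small constant, a constant number of runs of the untyped algorithm then determines the sum to within $\tau/3$. This decides the instance.

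The same argument applies to a triangle obstruction whenever all the counts are $O(\tau)$. Let $H$ be $K_4$ with a pendant edge, so that $U$ is its leaf and $2\rho=5$. Every $K_4$ in $G$ consists of one of the two vertices of the type in $N(U)$ and one of Bob's $O(B^3/\nu)$ triangles. Each $K_4$ extends to $O(B^2)$ copies of $H$. So all the counts are $O(B^5/\nu)=O(\tau)$. ∎

### 3.2. Triangles with both oracles

The idea is to add edges that lie in no triangle and serve only to equalize the degrees. The edge-triangle oracle recognizes these edges, but the degree oracle still counts them. For the dependence on $\epsilon$ we use tensor products of Hadamard rows, as in the cut-sketching lower bound of Cheng et al. [7].

**Theorem 3.2.** *Let $\epsilon\le1/100$. With both oracles, one-pass $\epsilon$-estimation of the number of triangles in graphs with at most $m$ edges needs $\Omega(\min\{m,(m/\epsilon^2)^{2/3}\})$ bits.*

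*Proof.* The bound is $\Omega(m)$ at $\epsilon=m^{-1/4}$, so we may assume $\epsilon\ge m^{-1/4}$. Let $a$ be the power of two with $1/(200\epsilon)<a\le1/(100\epsilon)$. Let $B$ be the largest multiple of $a$ with $16B^3/a^2\le m$. Then $B\ge a^2$ and $B^2=\Theta((m/\epsilon^2)^{2/3})$. Put $\lambda=(B/a)^2$, so that $\lambda\ge B$.

*The graph.* Alice holds a uniformly random matrix $X\in\{\pm1\}^{B\times B}$. There are left vertices $(i,\alpha)$ and right vertices $(j,\beta)$, where $i,j\in[B]$ and $\alpha,\beta\in\{\pm1\}$. She joins $(i,\alpha)$ to $(j,\beta)$ when $\alpha\beta=X_{ij}$.

Split $[B]$ into blocks of size $a$. Bob holds two blocks $I,J$ and two rows $u,v$ of an $a\times a$ Hadamard matrix, indexed by $I$ and $J$ respectively. Let $Y$ consist of the left vertices $(i,u_i)$ for $i\in I$ and the right vertices $(j,v_j)$ for $j\in J$. Bob joins $\lambda$ new apex vertices to all of $Y$.

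Each player then completes each of their edges to a triangle, using a private vertex of degree two. Finally, Bob attaches $2\lambda$ pendant edges to every left or right vertex outside $Y$. The names of apex, private and pendant vertices come from fixed pools.

All left and right vertices have degree $2B+2\lambda$. Apex, private and pendant vertices have degrees $4a$, $2$ and $1$. An edge lies in a triangle exactly when it is not pendant. So neither oracle depends on the inputs.

The number of edges is $6B^2+2a\lambda+8B\lambda\le16B\lambda\le m$. The number of triangles is
$$T=2B^2+2a\lambda+\frac\lambda2\left(a^2+u^{\mathsf T}X_{IJ}v\right)\le5B^2 .$$
Hence an $\epsilon$-estimate of $T$ determines $c=u^{\mathsf T}X_{IJ}v/a$ to within $10\epsilon a\le1/10$.

*Decoding.* As Bob's input varies, the $B^2$ matrices $uv^{\mathsf T}/a$, placed in block $(I,J)$, form an orthonormal basis of $\mathbb R^{B\times B}$. The numbers $c$ are the coefficients of $X$ in this basis. Each satisfies $\mathbb E[c^4]\le3$.

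Use a constant number of repetitions to reduce the failure probability to $10^{-8}$. From Alice's single message, Bob estimates every coefficient, and he clips each estimate $\hat c$ to $[-100,100]$.

For a given coefficient, the event that the estimate fails or $|c|>100$ has probability at most $\eta=4\cdot10^{-8}$. Outside this event, $|\hat c-c|\le1/10$. On it, $(\hat c-c)^2\le2\cdot10^4+2c^2$. By Cauchy–Schwarz,
$$\mathbb E[(\hat c-c)^2]\le0.01+2\cdot10^4\eta+2\sqrt{3\eta}<0.012 .$$

By Parseval's identity, Bob obtains a matrix whose expected squared distance from $X$ is at most $0.012B^2$. Its signs are therefore wrong in at most a $0.012$ fraction of the entries, in expectation. By Fano's inequality applied entry by entry, and the concavity of the binary entropy $\mathsf H_2$, the message has at least $(1-\mathsf H_2(0.012))B^2\ge B^2/2$ bits. ∎

### 3.3. Discussion

Neither oracle alone gives sublinear space for triangles in the worst case. To see this, take $a=1$ in the last construction.

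* If we omit the pendant edges, the graph has $O(B^2)$ edges and all of them lie in triangles. The same proof gives $\Omega(m)$ bits with only the edge-triangle oracle.
* If instead we take $\lambda=1$, omit the private vertices, and attach one pendant edge in place of two, the degrees remain fixed and $T\in\{0,1\}$ reveals an entry of $X$. This gives $\Omega(m)$ bits with only the degree oracle.

Theorem 2.1 does not need exact degrees. Its proof uses only the bound on $|A_v|$, the upper bound on the degrees in $A_v$, and $2m\le M$. It therefore holds for any fixed predictions $\hat d_x\ge\deg(x)$ whose sum is at most a known bound $O(m)$. One defines $A_v$ through the predictions and takes $M$ to be at least that bound.

We do not claim that $\tilde O(R)$ is optimal for every pattern without an obstruction. For example, untyped stars can be counted exactly from the degrees. Nor do we claim that the exponent $1/4$ in Theorem 3.1 is tight. Its purpose is to rule out every space bound of the form $g(R)\cdot\operatorname{polylog}n$, for any function $g$.

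## 4. Conclusion

We determined when a degree oracle lets a single pass match the multi-pass bound $\tilde O(m^\rho/T)$. For typed counting, this happens exactly when the pattern has neither obstruction. Triangle obstructions alone raise the exponent of $R$ to $4/3$, and an edge obstruction excludes every bound in terms of $R$ alone. For triangles, the two oracles together reduce the worst-case one-pass space from linear to $\tilde\Theta(m^{2/3})$ at small constant error. So the second pass in the $\tilde O(\sqrt m)$ algorithm of [13] is necessary.

One case of the classification remains open: untyped counting of a general pattern that has only triangle obstructions. There the hard instance may contain many untyped copies that mask the typed ones. The exponent is $4/3$ for $K_4$ with a pendant edge, but it may be smaller for other patterns in this class.
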